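# Extremal and anomalous scaling in non stationary Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnemain, Gobron and Ullmo explained the $t^{2/3}$ spreading of a one-dimensional quadratic Mean Field Game with linear repulsion by a monopole approximation in an electrostatic problem. We show that, without noise and for every initial distribution of finite variance, this picture contains an exact inequality. On an infinite horizon the charge is the distribution of escape velocities. Its potential bounds the density and the velocity, with equality when the agents start from one point. A charged disc plays the same role on a finite horizon with flat terminal cost. Charges on Cantor sets then show how far universality extends: every decay exponent between $2/3$ and $1$ occurs, independently of the initial distribution. The intermediate exponents are produced by terminal costs of arbitrarily small slope, and they persist with noise in a time-averaged $L^2$ sense.

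---

Mean Field Games [1] describe many agents, each of whom optimizes against the distribution of the others. We consider agents on the line, with dynamics $dx_t=\alpha_t\,dt+\sigma\,dB_t$. Each pays $\frac12\alpha_t^2+m(t,x_t)$ per unit time, where $m$ is the density of agents, and a terminal cost $c_T(x_T)$. The density and the value function $u$ satisfy

$$
m_t-(mu_x)_x-\tfrac{\sigma^2}{2}m_{xx}=0,\qquad u_t-\tfrac12u_x^2+\tfrac{\sigma^2}{2}u_{xx}=-m, \tag{1}
$$

with $m(0)=m_0$ and $u(T)=c_T$. Throughout, $m_0$ is a probability measure with finite second moment.

For $\sigma=0$, with velocity $v=-u_x$, the system has the scaling solution

$$
m=\frac{3(z^2-x^2)_+}{4z^3},\qquad v=\frac{\dot z}{z}\,x, \tag{2}
$$

where $z=3(t/2)^{2/3}$. Bonnemain, Gobron and Ullmo [2] observed that long games follow it when $m_0$ is localized and $c_T$ is nearly flat. In the variables $(v,2\sqrt m)$ the noiseless equations become a Laplace equation, and (2) corresponds to a point charge. Their argument assumes that this change of variables is invertible, and neglects all other charges for $1\ll t\ll T$.

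Much has since been proved for $\sigma=0$. The density is bounded at intermediate times [3,4]. For compactly supported, uniformly concave initial densities and suitable terminal conditions, Cardaliaguet, Munoz and Porretta obtained the decay $t^{-2/3}$ with constants depending on the data [5], and Munoz proved convergence to (2) [6]. Initial Dirac masses are treated in [7], and optimal free boundary regularity in [8]. These works cover more general couplings. To our knowledge, none gives the best constant in the decay, or a different exponent for the same coupling. We obtain both.

We use the variational notion of solution. For $\sigma=0$, label the agents by their quantile $y\in(0,1)$. Their positions $X(t,\cdot)$ lie in the cone $\mathcal C$ of nondecreasing functions in $L^2(0,1)$. The agent $y$ has velocity $v=X_t$ and sees the density $m=1/X_y$, where $X_y$ is the almost everywhere derivative. A *game* on $[0,T]$ is a curve $X\in H^1(0,T;L^2)$ in $\mathcal C$ that minimizes

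$$
\mathcal A(X)=\frac12\int_0^T\!\!\int_0^1\Big(X_t^2+\frac1{X_y}\Big)dy\,dt \tag{3}
$$

among curves with the same endpoints. With a terminal cost, one minimizes $\mathcal A+\int c_T(X(T))\,dy$ with $X(T)$ free.

An *infinite game* is a game on every $[0,T]$. We shall see that $X(t)/t$ then has a limit in $L^2$, whose law $\rho$ we call the *escape distribution*. Each pair $(m_0,\rho)$ with finite second moments determines exactly one infinite game.

**Theorem 1.** *Let $\sigma=0$, and consider the infinite game with data $(m_0,\rho)$.*

*(a) For almost every $(t,y)$,*

$$
t\le 2\int\frac{\rho(ds)}{[(v-s)^2+4m]^{3/2}}. \tag{4}
$$

*(b) If $m_0=\delta_0$, equality holds in (4), and the agent's position is*

$$
x=vt+\int\frac{(v-s)\,\rho(ds)}{[(v-s)^2+4m]^{3/2}}. \tag{5}
$$

*As $(v,m)$ ranges over $\mathbb R\times(0,\infty)$, these two equalities parametrize the game. We call its density $m^\rho$.*

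*(c) For any $m_0$ and all $t>0$, $\|m(t)\|_\infty\le\|m^\rho(t)\|_\infty$. The ratio of the two sides tends to $1$ as $t\to\infty$.*

If the Lipschitz constant of $c_T$ tends to zero as $T\to\infty$, the finite games converge to the infinite game with $\rho=\delta_0$. Then (4) reads

$$
v^2+4m\le(2/t)^{2/3},
$$

with equality for (2). The scaling solution is thus extremal from the start, for every initial distribution. An equally sharp bound holds up to a finite horizon.

**Theorem 2.** *Let $\sigma=0$ and $c_T=0$. Put $R_T=(3\pi/2T)^{1/3}$, and define $p(t)>0$ for $0<t<T$ by $t=6\int_{p(t)}^\infty(q^2+R_T^2)^{-2}dq$. For every $m_0$, almost everywhere,*

$$
\frac{v^2}{p(t)^2}+\frac{4m}{p(t)^2+R_T^2}\le1 .
$$

*Equality holds when $m_0=\delta_0$.*

The next result marks the limit of universality. With noise, an *equilibrium* means a minimizer of

$$
\mathcal J=\mathbb E\Big[\int_0^T\tfrac12\alpha_t^2\,dt+c_T(x_T)\Big]+\frac12\int_0^T\!\!\int m^2\,dx\,dt
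$$

over adapted, square integrable, possibly randomized controls, where $m(t)$ is the density of $x_t$. Every Nash equilibrium with square integrable density is such a minimizer, because $\frac12\tilde m^2\ge\frac12m^2+m(\tilde m-m)$. We write $\asymp$ for equality up to positive multiplicative constants.

**Theorem 3.** *Let $0\le D\le1$ and $\ell>0$. Let $\rho$ be a probability measure with compact support $K\subset(-\ell,\ell)$, such that $\rho([s-r,s+r])\asymp r^D$ for $s\in K$ and $0<r\le1$.*

*(a) For $\sigma=0$ and every $m_0$, the infinite game with escape distribution $\rho$ satisfies $\|m(t)\|_\infty\asymp t^{-2/(3-D)}$ as $t\to\infty$.*

*(b) Let $0<D<1$. There are concave, $\ell$-Lipschitz terminal costs $c_T$ such that, for every $\sigma\ge0$, every $m_0$ and all large $T$, the equilibrium density $m^T$ satisfies*

$$
\int_0^T\!\!\int(m^T-m^\rho)^2\,dx\,dt\le C\log T. \tag{6}
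$$

*Moreover,*

$$
\frac1t\int_{t/2}^t\!\int(m^T)^2\,dx\,dt'\asymp t^{-2/(3-D)}\qquad\text{for}\quad C(\log T)^{\frac{3-D}{1-D}}\le t\le T. \tag{7}
$$

*The constants depend only on $\rho,\ell,\sigma$ and $m_0$.*

Self-similar Cantor measures give every $D\in(0,1)$ for every $\ell$. The middle-third set gives the exponent $0.844\ldots$ So slopes tending to zero force the exponent $2/3$ in the noiseless limit game, but no fixed bound on the slope does. The proof also shows that the peak density of an infinite game cannot have an exponent outside $[2/3,1]$.

Several ingredients are borrowed. Linearizing the noiseless equations by a Laplace equation is older than [2], see Trubnikov and Zhdanov [9], and formal superposition of point charges is classical. Parabolic solutions on a finite horizon appear in [10,11]. Lagrangian coordinates and periodic approximation are used in [5], and convexity of the distance belongs to the theory of second order monotone equations [12]. Lemma 3 below extends the displacement convexity of Gomes and Seneci [13], for this model, to functions of both $m$ and $v$. We use it in the manner of Lindelöf's principle for Green functions [14]. Our description of the equipotentials is modelled on Biane's treatment of free convolution [15].

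### *Lagrangian representation*

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(0,1)$. The functional $\int dy/X_y$ is convex on $\mathcal C$. It equals $\int m^2dx$, and is infinite when there is no density [16], so it is lower semicontinuous.

Any two endpoints in $\mathcal C$ are joined with finite action: add $(t(T-t))^{2/3}y$ to the linear interpolation. By strict convexity they are joined by a unique game.

The *state* of an agent is

$$
\Xi=(\xi,\eta)=(v,2\sqrt m).
$$

For a curve of finite action it lies almost everywhere in $\mathbb H=\{\eta>0\}$. The Euler–Lagrange equation is

$$
X_{tt}=\partial_y(m^2/2). \tag{8}
$$

A *periodic game* is a smooth solution of (8) on $[0,T]\times\mathbb R$ with $X_y>0$ and $X(t,y+1)=X(t,y)+\Lambda$.

**Lemma 1.** *Every game $X$ is the limit in $H^1(0,T;L^2(0,1))$ of periodic games $X^n$ with $\Lambda_n\to\infty$ and $\Xi^n\to\Xi$ in $L^2$. Two games can be approximated with the same $\Lambda_n$. If $X(0)=X(T)$, the $X^n$ can be taken symmetric about $T/2$.*

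*Proof.* The function $X(t,\varepsilon+(1-2\varepsilon)y)$ is bounded and has action at most $(1-2\varepsilon)^{-2}\mathcal A(X)$. Extend it to $y\in\mathbb R$ with an increment per period larger than its oscillation and than $1/\varepsilon$. Then mollify in $y$ and add $\varepsilon y$. By Jensen's inequality the action per period does not increase. With narrow enough mollifiers, the endpoints converge to those of $X$ as $\varepsilon\to0$. They are smooth, with slopes in some interval $[c,C]\subset(0,\infty)$.

Outside $[c,C]$, modify $1/(2w)$ into a smooth function $F(w)$ with $F''$ between two positive constants. Minimize $\iint\frac12X_t^2+F(X_y)$ over one period, with these endpoints and this increment. The integrand is uniformly convex and the data are smooth, so the minimizer is unique and smooth up to the boundary [17].

Its slope solves $w_{tt}+(F''(w)w_y)_y=0$, and stays in $[c,C]$ by the maximum principle. The minimizer is therefore a periodic game. By (8) and convexity, its action is at most that of the curve constructed above.

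We obtain periodic games with converging endpoints and $\limsup\mathcal A(X^n)\le\mathcal A(X)$. Weak lower semicontinuity and minimality give $\liminf\mathcal A(\frac{X^n+X}2)\ge\mathcal A(X)$. Convergence now follows from

$$
\mathcal A(X^n)+\mathcal A(X)-2\mathcal A\Big(\frac{X^n+X}2\Big)=\iint\frac{(v^n-v)^2}4+\frac{(m^n-m)^2}{2(m^n+m)}\ge\frac18\iint|\Xi^n-\Xi|^2 .
$$

The last two assertions follow from the construction and from uniqueness. ∎

**Lemma 2.** *For two games, $h(t)=\|X(t)-\tilde X(t)\|$ is convex, and $(h^2/2)''\ge\|\Xi-\tilde\Xi\|^2$ in the sense of distributions.*

*Proof.* For periodic games with the same $\Lambda$, (8) gives

$$
(h^2/2)''=\int_0^1(v-\tilde v)^2+\frac{(m-\tilde m)^2(m+\tilde m)}{2m\tilde m}\,dy .
$$

The last fraction is at least $4(\sqrt m-\sqrt{\tilde m})^2$. Since $|h'|\le\|v-\tilde v\|$, we also get $h''\ge0$ where $h>0$. Now apply Lemma 1. ∎

In particular, if the endpoints of a sequence of games converge, then the games converge to a game, and their states converge in $L^2$ locally in time.

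Next we show that escape velocities exist. Let $X$ be an infinite game, $P\in\mathcal C$, and $\zeta(t)\ge0$ a test function. Adding $\varepsilon\zeta P$ to $X$ does not increase $1/X_y$, so minimality shows that $\langle X(t),P\rangle$ is concave. Taking $P=\pm1$, the mean $\bar x(t)$ is affine.

The concave function $\langle X-\bar x,P\rangle$ is nonnegative, because $X$ and $P$ are both nondecreasing. Hence, with $N(t)=(X(t)-\bar x(t))/t$, the product $\langle N(t),P\rangle$ is nonincreasing. Taking $P=N(t')$ for $t'>t$ gives

$$
\|N(t)-N(t')\|^2\le\|N(t)\|^2-\|N(t')\|^2 .
$$

So $X(t)/t$ converges in $L^2$ to some $V\in\mathcal C$, the quantile function of $\rho$.

The distance between two infinite games with the same $\rho$ is convex and $o(t)$, hence nonincreasing. This proves uniqueness for given $(m_0,\rho)$.

### *Hodograph transform without inversion*

We regard functions on $\mathbb H$ as axially symmetric functions on $\mathbb R^5$, with Laplacian

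$$
\Delta_5=\partial_\xi^2+\partial_\eta^2+\frac3\eta\,\partial_\eta .
$$

We compose them with $\Xi$, so the map $(t,y)\mapsto\Xi$ need not be invertible.

**Lemma 3.** *Let $\phi\ge0$ be smooth on $\mathbb H$ with $\Delta_5\phi\le0$, or a uniform limit of such functions, and let $c\ge0$. For a periodic game, $\int_0^1\phi(\Xi)\,dy$ is concave in $t$ and $\int_0^1(ct-\phi(\Xi))_+dy$ is convex. For any game, the second integral agrees almost everywhere with a convex function.*

*Proof.* Put $a=m^{3/2}=\eta^3/8$. Equation (8) and the identity $X_{ty}=X_{yt}$ become

$$
\xi_t=a\eta_y,\qquad \eta_t=-a\xi_y. \tag{9}
$$

Let $L=\partial_t^2+\partial_y(a^2\partial_y)$. Then

$$
L\xi=(a\eta_y)_t-(a\eta_t)_y=0,\qquad L\eta=(a\xi_t)_y-(a\xi_y)_t=\frac3\eta\,|\Xi_t|^2 .
$$

By (9), the vectors $(\xi_t,a\xi_y)$ and $(\eta_t,a\eta_y)$ are orthogonal and have length $|\Xi_t|$. The chain rule therefore gives

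$$
L[\phi(\Xi)]=|\Xi_t|^2\,(\Delta_5\phi)(\Xi)\le0 .
$$

Since $Lt=0$, we also have $L[\psi(ct-\phi(\Xi))]\ge0$ for smooth, convex, nondecreasing $\psi$. Integrate over a period and let $\psi$ tend to the positive part. Both conclusions survive uniform limits of $\phi$. The last assertion follows from Lemma 1 and bounded convergence. ∎

### *Potential representation*

Place the charge $\rho$ on the axis $\eta=0$. Put $r_s=\sqrt{(\xi-s)^2+\eta^2}$ and $G(c)=\frac12+\frac34c-\frac14c^3$, and define on $\mathbb H$

$$
U=2\int\frac{\rho(ds)}{r_s^3},\qquad Y=\int G\Big(\frac{\xi-s}{r_s}\Big)\rho(ds),\qquad Z=\xi U+\int\frac{\xi-s}{r_s^3}\,\rho(ds).
$$

The function $U$ is a Newtonian potential in $\mathbb R^5$, so $\Delta_5U=0$. The three-dimensional potential used in [2] is here $\chi=-2\int r_s^{-1}\rho(ds)$, and $\chi_\eta=\eta U$. Differentiation under the integral gives

$$
Y_\xi=-aU_\eta,\qquad Y_\eta=aU_\xi,\qquad dZ=\xi\,dU+\frac4{\eta^2}\,dY. \tag{10}
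$$

From $r_s\ge\eta$ and Hölder's inequality,

$$
\eta\le(2/U)^{1/3},\qquad |\nabla U|\le3U/\eta,\qquad |Z-\xi U|\le\int r_s^{-2}\rho(ds)\le(U/2)^{2/3}. \tag{11}
$$

Since $U_\eta<0$, the level set $\{U=t\}$ is a graph $\eta=b(t,\xi)$ over the open set $O_t=\{\xi:U(\xi,0)>t\}$. We put $b=0$ outside $O_t$. This function is continuous, because for $\eta>0$ the differences $b(t,\xi)-\eta$ and $U(\xi,\eta)-t$ have the same sign. Along the graph,

$$
\frac{dY}{d\xi}=\frac{a|\nabla U|^2}{|U_\eta|}\ge a|U_\eta|>0. \tag{12}
$$

**Lemma 4.** *For every $\rho$ with finite second moment there is an infinite game $X^\rho$ with $X^\rho(0)=0$ and escape distribution $\rho$. Its state satisfies $(U,Y,Z)(\Xi^\rho)=(t,y,X^\rho)$ almost everywhere. Conversely, for every $\Xi_0\in\mathbb H$, the game is smooth near $(t,y)=(U,Y)(\Xi_0)$, and has position $Z(\Xi_0)$ and state $\Xi_0$ at that point.*

*Proof.* First suppose that $\rho$ is *regular*, meaning that it has a density which is bounded below on a compact interval $I$ and zero outside. Then $U(\cdot,0)$ is infinite on $I$ and decreases to zero on each side. So $O_t$ is a bounded open interval containing $I$. At its ends $b\to0$, and $Y$ tends to $0$ and $1$.

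By (12), $(U,Y)$ is a bijection from $\mathbb H$ onto $(0,\infty)\times(0,1)$. Its Jacobian is $a|\nabla U|^2>0$. Define $X$ by $X(U,Y)=Z$. Then (10) gives $X_t=\xi$ and $X_y=4/\eta^2$. Inverting the Jacobian matrix gives (9), hence (8), with $X_{tt}=U_\xi/|\nabla U|^2$.

Let $0<t_1<t_2$. The closure of $\{t_1\le U\le t_2\}$ is compact and avoids $I\times\{0\}$. On it $\nabla U\ne0$, since $U_\xi\neq0$ on the axis outside $I$. Hence $X_{tt}$ is bounded there, and (8) gives $m^2\le Cy(1-y)$.

Any $\tilde X\in\mathcal C$ is $O((y(1-y))^{-1/2})$, so we may integrate by parts:

$$
\int\tfrac12m^2\tilde X_y\,dy\le\int\tfrac12m^2\,d\tilde X=-\int X_{tt}\tilde X\,dy ,
$$

with equality for $\tilde X=X$. For a competitor on $[t_1,t_2]$, convexity now yields

$$
\mathcal A(\tilde X)-\mathcal A(X)\ge\iint X_t(\tilde X-X)_t+X_{tt}(\tilde X-X)=0 .
$$

Thus $X$ is a game on $[t_1,t_2]$.

From $Z=\int(2s+3(\xi-s))r_s^{-3}\rho(ds)$ we get $|X|\le t\max_I|s|+3(t/2)^{2/3}$. The distance from $X$ to the game joining $0$ to $X(T)$ is therefore convex and tends to zero at both ends of $(0,T)$. So $X$ is an infinite game.

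As $t\to\infty$, we have $\eta\to0$ and $X/t-\xi\to0$ by (11). As $\eta\to0$, the increasing function $Y(\cdot,\eta)$ tends to the distribution function of $\rho$. Hence $\xi(t,y)$ and $X(t,y)/t$ converge boundedly to $V(y)$.

For general $\rho$, choose regular $\rho_n$ with quantile functions $V_n\to V$ in $L^2$. Lemma 2 gives

$$
\|X^{\rho_n}(t)-X^{\rho_k}(t)\|\le t\,\|V_n-V_k\| .
$$

So the games converge to an infinite game with escape distribution $\rho$, and along a subsequence their states converge almost everywhere. The functions $U_n,Y_n,Z_n$ converge locally uniformly on $\mathbb H$ with all derivatives, which proves the almost everywhere identity.

Finally, $(U,Y)$ has nonzero Jacobian at $\Xi_0$. The inverses of $(U_n,Y_n)$ therefore converge uniformly near $(U,Y)(\Xi_0)$ to its local inverse. This proves the converse. ∎

Existence for any $m_0$ follows. Let $X^T$ be the game joining the quantile function $X_0$ of $m_0$ to $X^\rho(T)$. By Lemma 2, $\|X^T-X^\rho\|\le\|X_0\|$ on $[0,T]$. Applying it again, $\|X^T(t)-X^{T'}(t)\|\le t\|X_0\|/T$ for $t\le T\le T'$. The limit is the required infinite game.

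We can also justify the claim about vanishing slopes. Let $X^T$ now be the game from $X_0$ with a terminal cost of Lipschitz constant $\ell_T\to0$, and put $A=\|X^T(T)-X_0\|$. Comparison with $X_0+t^{2/3}y$ gives

$$
A^2/2T\le CT^{1/3}+\ell_T(A+T^{2/3}),
$$

so $A=o(T)$. If $X$ is the infinite game with data $(m_0,\delta_0)$, then $\|X^T(t)-X(t)\|\le(t/T)\|X^T(T)-X(T)\|\to0$.

*Proof of Theorem 1.* Part (b) is Lemma 4.

For (a), let $f$ be the convex version of $\int(t-U(\Xi))_+dy$ given by Lemma 3. Since $0\le f(t)\le t$, the quotient $f(t)/t$ is nondecreasing. It suffices to show that it tends to zero along some sequence $t_j\to\infty$.

The function $\|X-X^\rho\|^2$ is convex and nonincreasing, so its derivative is $O(1/t)$. By Lemma 2,

$$
\int_t^{2t}\|\Xi-\Xi^\rho\|^2\,dt'\le C/t .
$$

We can thus choose $t_j\to\infty$, outside any given null set, with $\|\Xi-\Xi^\rho\|\le C/t_j$ at time $t_j$. For fixed $\delta>0$ and $t\ge1$,

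$$
\int_\delta^{1-\delta}\frac{4\,dy}{(\eta^\rho)^2}\le X^\rho(t,1-\delta)-X^\rho(t,\delta)\le C_\delta t .
$$

By the Cauchy–Schwarz inequality, $\omega=|\Xi-\Xi^\rho|/\eta^\rho$ then satisfies $\int_\delta^{1-\delta}\omega\,dy\le C_\delta t_j^{-1/2}$ at time $t_j$.

For every $s$ we have $r_s(\Xi)\le(1+\omega)\,r_s(\Xi^\rho)$. Since $U(\Xi^\rho)=t$, this gives $U(\Xi)\ge t(1-3\omega)$. Hence

$$
f(t_j)/t_j\le2\delta+3C_\delta t_j^{-1/2}.
$$

As $\delta$ is arbitrary, $f=0$, which is (4).

For (c), let $Q(\eta)=\sup_\xi\rho([\xi-\eta,\xi+\eta])$. Cutting the axis into intervals of length $2\eta$ shows that $\max_\xi U(\xi,\eta)\asymp Q(\eta)\eta^{-3}$, with absolute constants. This maximum is continuous and strictly decreasing in $\eta$. Also $Q(\eta)\ge c_\rho\eta$ for $\eta\le1$. So there is a unique $\eta_*(t)$, continuous in $t$, with $\max_\xi U(\xi,\eta_*)=t$, and

$$
t\asymp Q(\eta_*)\,\eta_*^{-3},\qquad c_\rho t^{-1/2}\le\eta_*\le(2/t)^{1/3}\quad(t\ge2). \tag{13}
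$$

By (a), $\|m(t)\|_\infty\le\eta_*^2/4$ for almost every $t$, and then for every $t$ by weak continuity. By Lemma 4, $m^\rho$ attains this value.

It remains to bound the ratio from below. Let $U(\xi_*,\eta_*)=t$. The charges farther than $k\eta_*$ from $\xi_*$ contribute at most $Ct/k^2$ to this value. For a large absolute constant $k$, the remaining charges contribute at least $t/2$. It follows that

$$
|U_\eta|=6\eta\int r_s^{-5}\rho(ds)\ge ct/\eta_*
$$

on the disc of radius $\eta_*/2$ about $(\xi_*,\eta_*)$. On the same disc, $|\nabla U|\le Ct/\eta_*$ by (11).

The graph of $b(t,\cdot)$ thus has bounded slope in this disc. For small $\delta$ we get $b\ge(1-C\delta)\eta_*$ when $|\xi-\xi_*|\le\delta\eta_*$. By (12), these states belong to an interval $J$ of agents with $|J|\ge c\delta t\eta_*^3$. On $J$ we have $X^\rho_y\le(1+C_0\delta)w$, where $w=4/\eta_*^2$ and $C_0$ is absolute.

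Suppose that $1/\|m(t)\|_\infty\ge(1+C_0\delta+\delta)w$. Then $X-X^\rho$ increases on $J$ with slope at least $\delta w$, and (13) gives

$$
\|X(0)\|^2\ge\|X(t)-X^\rho(t)\|^2\ge\frac{\delta^2w^2|J|^3}{12}\ge c\,\delta^5t^3\eta_*^5\ge c_\rho\,\delta^5t^{1/2}.
$$

This is impossible for large $t$, which proves (c). ∎

### *The charged disc*

With a flat terminal cost the agents end at rest, so their final states lie in the hyperplane $\xi=0$ of $\mathbb R^5$. For $R>0$, use the spheroidal coordinates $\xi=p\cos\theta$, $\eta=\sqrt{p^2+R^2}\,\sin\theta$, with $p\ge0$, and put

$$
W_R=6\int_p^\infty\frac{dq}{(q^2+R^2)^2}.
$$

This function is continuous. It takes its maximum $T_R=3\pi/(2R^3)$ exactly on the disc $\{\xi=0,\ \eta\le R\}$.

Off the disc, $\Delta_5W_R=0$. Indeed, with $p=R\sinh\beta$ the coordinates $(\beta,\theta)$ are conformal, and $\eta^3\partial_\beta W_R$ does not depend on $\beta$. Composing $W_R$ with smooth concave functions that are constant near $T_R$ and close to the identity, we see that Lemma 3 applies to $W_R$.

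*Proof of Theorem 2.* Reflection about $T$ gives a game on $[0,2T]$ with equal endpoints. Take its symmetric periodic approximations, which satisfy $\xi(T,\cdot)=0$. For one of them, let $R$ and $R_-$ be the maximum and minimum of $\eta(T,\cdot)$. Since $\int_0^1X_y\,dy=\Lambda$, we have $R_-\le2\Lambda^{-1/2}$.

The function $g(t)=\int W_R(\Xi)\,dy$ is concave and nonnegative, and $g(T)=T_R$. Hence $T_R/T\ge g'(T^-)$. At a label where $\eta(T,y)<R$, (9) gives

$$
\lim_{t\uparrow T}\frac{T_R-W_R(\Xi)}{T-t}=\frac{6\,|\xi_t|}{R^4|\cos\theta|}=\frac{3\eta^3|\eta_y|}{4R^3\sqrt{R^2-\eta^2}} .
$$

Over one period, $\eta(T,\cdot)$ crosses $(R_-,R)$ at least twice. By Fatou's lemma,

$$
\frac{T_R}{T}\ge\frac32\int_{\arcsin(R_-/R)}^{\pi/2}\sin^3\theta\,d\theta. \tag{14}
$$

Fix $R'>R_T$, so that $T_{R'}<T$. If $R\ge R'$ along a subsequence of the approximations, the right side of (14) tends to $1$, while the left side is at most $T_{R'}/T$. This is impossible, so eventually $R<R'$.

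The nonnegative convex function $\int(tT_{R'}/T-W_{R'}(\Xi^n))_+dy$ then vanishes at $0$ and at $T$, hence everywhere between. Letting $n\to\infty$ and then $R'\downarrow R_T$ gives $t\le W_{R_T}(\Xi)$. This is the stated inequality.

For equality, take (2) with $z=3/(p(t)^2+R_T^2)$. Then $\dot z=p$, $\ddot z=-3/(2z^2)$, $z(0)=0$ and $\dot z(T)=0$. The curve $X=z\,G^{-1}(y)$ solves (8), and its states lie on the ellipse. By the argument in Lemma 4, its reflection is the game joining $0$ to $0$ on $[0,2T]$. It is therefore the game from $\delta_0$ with flat terminal cost. ∎

### *Cantor charges*

*Proof of Theorem 3.* Put $\lambda=t^{-1/(3-D)}$. Since $Q(\eta)\asymp\eta^D$ for $\eta\le1$, (13) gives $\eta_*\asymp\lambda$ for large $t$. Part (a) follows from Theorem 1(c). For arbitrary $\rho$, the bounds in (13) exclude exponents outside $[2/3,1]$.

Now let $0<D<1$, and write $M=m^\rho$ and $d(\xi)=\operatorname{dist}(\xi,K)$. The assumption on $\rho$ gives $U(\cdot,0)=\infty$ on $K$, and

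$$
U(\xi,0)\le C\,d(\xi)^{D-3},\qquad |\{d<r\}|\le Cr^{1-D}\quad(r\le1). \tag{15}
$$

In particular, $U(\xi,0)\le t/2$ when $d(\xi)\ge C_1\lambda$. Fix a large $t_0$ such that $O_t\subset(-\ell,\ell)$ for $t\ge t_0$.

*Size of $M$.* On the level set $\{U=t\}$, splitting the integral at $r_s=\lambda$ gives

$$
\int r_s^{-2}\rho(ds)\le\lambda t/2+C\lambda^{D-2}\le Ct\lambda .
$$

By (11), the mass of $M(t)$ lies within distance $Ct\lambda$ of $tK$. By (15), this set has measure at most $Ct\lambda^{1-D}=C\lambda^{-2}$. Since also $M\le C\lambda^2$,

$$
\int M^2dx\asymp\lambda^2\qquad\text{for almost every }t\ge t_0. \tag{16}
$$

*The terminal cost.* Define

$$
\Psi(t,\xi)=\tfrac12t\xi^2+\max_{\eta\ge0}\big[\tfrac12\chi(\xi,\eta)-\tfrac14t\eta^2\big],\qquad S(t,x)=\max_{|\xi|\le\ell}\,[x\xi-\Psi(t,\xi)],
$$

and take $c_T=-S(T,\cdot)$. This cost is concave and $\ell$-Lipschitz.

The first bracket has $\eta$-derivative $\frac\eta2(U-t)$, so its unique maximum is at $\eta=b(t,\xi)$. This point avoids $K\times\{0\}$, so $\chi$ is smooth near it. By the envelope theorem $\Psi$ is $C^1$, with

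$$
\Psi_t=\tfrac12\xi^2-\tfrac14b^2,\qquad \gamma:=\Psi_\xi=t\xi+\tfrac12\chi_\xi(\xi,b).
$$

On $O_t$ we have $\gamma=Z(\xi,b)$. Using (10) and (12) there, and differentiating directly elsewhere,

$$
\gamma_\xi\ge\tfrac12b\,|U_\eta|\ \text{ on }O_t,\qquad \gamma_\xi=t-U(\xi,0)\ \text{ outside }\overline{O_t}. \tag{17}
$$

The boundary of $O_t$ is finite. Indeed, its complement stays away from $K$, so meets only finitely many gaps of $K$, and $U(\cdot,0)$ is strictly convex on each gap.

Thus $\gamma(t,\cdot)$ is strictly increasing and has a locally absolutely continuous inverse. The function $S$ is $C^1$, and $S_x$ is this inverse truncated at $\pm\ell$. By Lemma 4, for $t\ge t_0$ the agents of $X^\rho$ have velocity $S_x$, and

$$
S_t+\tfrac12S_x^2=\tfrac14b(t,S_x)^2=M\quad\text{almost everywhere}. \tag{18}
$$

*Two logarithmic bounds.* From here on, norms and scalar products are those of $L^2((t_0,T)\times\mathbb R)$. Let $\kappa(x)=(1-|x|)_+$ and $\varphi=S*\kappa$, the convolution being in $x$. Then $\varphi$ is $C^1$ in $t$ and $C^2$ in $x$, with $0\le\varphi_{xx}\le2\ell$. We claim that

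$$
\langle\varphi_{xx},M\rangle\le C\log T,\qquad \|\varphi_{xx}\|^2\le C\log T. \tag{19}
$$

For the first bound, write

$$
\int\varphi_{xx}M\,dx=\int_{-\ell}^{\ell}(M*\kappa)(t,\gamma(t,\xi))\,d\xi .
$$

The integrand is at most $C\lambda^2$. It vanishes when $d(\xi)\ge C_1\lambda+2/t$, because then $b=0$ and $\gamma_\xi\ge t/2$ on $[\xi-2/t,\xi+2/t]$. By (15), the integral is at most $C\lambda^{3-D}=C/t$. Integration in $t$ gives the first bound.

For the second, apply Jensen's inequality to the convex function $q^2/(1+q)$:

$$
\int\varphi_{xx}^2\,dx\le(1+2\ell)\int\frac{S_{xx}^2}{1+S_{xx}}\,dx=(1+2\ell)\int_{-\ell}^{\ell}\frac{d\xi}{1+\gamma_\xi}.
$$

Integrate in $t$ at fixed $\xi\notin K$. By (17), the times $t>U(\xi,0)$ contribute at most $\log(1+T)$. Parametrize the earlier times by $\eta=b(t,\xi)$, so that $|dt|=|U_\eta|\,d\eta$, where $|U_\eta|\le6\eta\,d(\xi)^{-5}$. By (17), they contribute at most

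$$
\int_0^{\eta_*(t_0)}\min\big(6\eta\,d(\xi)^{-5},\,2/\eta\big)\,d\eta\le C\big(1+|\log d(\xi)|\big).
$$

By (15), this is integrable over $(-\ell,\ell)$, and $K$ is null. This proves (19).

*Comparison of costs.* As a competitor take $x_t=x_0+X^\rho(t,y)+\sigma B_t$, with $y$ uniform and independent. Its density is a convolution of $M$ with a probability measure, so its $L^2$ norm is at most that of $M$. Since $c_T$ is concave and Lipschitz,

$$
\mathbb E\,c_T(x_T)\le\int c_T(X^\rho(T))\,dy+\ell\,\mathbb E|x_0| .
$$

By (18), $\frac d{dt}S(t,X^\rho)=\frac12v^2+M(t,X^\rho)$ for $t\ge t_0$. Integrating over $t$ and $y$, we obtain

$$
\inf\mathcal J\le C-\tfrac12\|M\|^2. \tag{20}
$$

Now consider an equilibrium, with control $\alpha$ and density $m=m^T$, and put $\bar M=M*\kappa$. By (18) and Jensen's inequality,

$$
\varphi_t+\alpha\varphi_x\le\tfrac12\alpha^2+\bar M,\qquad c_T\ge-\varphi(T,\cdot).
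$$

Since $\varphi$ is $\ell$-Lipschitz in $x$, we also have $\mathbb E\,\varphi(t_0,x_{t_0})\le C+\mathbb E\int_0^{t_0}\frac12\alpha^2dt$. Itô's formula on $[t_0,T]$ then gives

$$
\mathcal J\ge-C+\frac12\int_0^{t_0}\!\!\int m^2+\frac12\|m\|^2-\langle\bar M,m\rangle-\frac{\sigma^2}2\langle\varphi_{xx},m\rangle .
$$

Together with (20), this yields

$$
\int_0^{t_0}\!\!\int m^2+\|m-\bar M\|^2+\|M\|^2-\|\bar M\|^2\le C+\sigma^2\langle\varphi_{xx},m\rangle .
$$

The Fourier transform of $\kappa$ takes values in $[0,1]$, so $\|M\|^2-\|\bar M\|^2\ge\|M-\bar M\|^2$. Hence

$$
\int_0^{t_0}\!\!\int m^2+\tfrac12\|m-M\|^2\le C+\sigma^2\langle\varphi_{xx},M\rangle+\sigma^2\|\varphi_{xx}\|\,\|m-M\| .
$$

Since $\int_0^{t_0}\!\int M^2<\infty$, (19) gives (6). Finally, (16) gives $\int_{t/2}^t\int M^2\asymp t^{(1-D)/(3-D)}$. In the stated range this is at least four times the right side of (6), and (7) follows. ∎

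### *Constants of motion*

Reference [2] closes by relating the multipole charges to the conserved quantities of the game. Let $P_k(\xi,\eta)$ be the homogeneous polynomial, even in $\eta$, with $\Delta_5P_k=0$ and $P_k(\xi,0)=\xi^k$. The first ones are $1$, $v$, $v^2-m$ and $v^3-3vm$.

**Corollary.** *Let $\sigma=0$. If $\rho$ has all moments, then $\int_0^1P_k(\Xi^\rho)\,dy=\int s^k\rho(ds)$ for every $k$ and almost every $t$. There are two infinite games starting from $\delta_0$ for which all these constants agree, and whose peak densities are of order $t^{-2/3}$ and $t^{-1}$ respectively.*

*Proof.* For regular $\rho$, (9) gives $\partial_tP_k(\Xi)=\partial_y\tilde P_k(\Xi)$, where $\tilde P_k=\int_0^\eta a\,\partial_\xi P_k\,d\eta$ vanishes on the axis. So the integral is constant in time. We evaluate it as $t\to\infty$, when $\Xi\to(V,0)$ boundedly.

In general, choose regular $\rho_n\to\rho$ with converging moments. Since $\eta\le(2/t)^{1/3}$, we have $P_{2k}\ge\frac12\xi^{2k}-C_{k,t}$. All moments of the states are therefore bounded uniformly in $n$, and the identity passes to the limit.

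For the example we use a classical indeterminate moment problem [18]. The standard lognormal law and the probability measure proportional to $\sum_{j\in\mathbb Z}e^{-j^2/2}\delta_{e^j}$ both have moments $e^{k^2/2}$. The first has a bounded density, so $Q(\eta)\asymp\eta$ as $\eta\to0$. The second has atoms, so $Q(\eta)\asymp1$. Now apply (13). ∎

To conclude, the monopole of [2] gives the best possible bound for noiseless games with zero escape velocity, and every line charge of finite variance does the same for its own class of games. Within each class the asymptotic peak density is independent of the initial distribution, but the exponent depends on the fine structure of the charge. This does not contradict [2], since the terminal costs in Theorem 3 have small slope but are not uniformly close to zero. The pointwise bounds are proved only in one dimension and without noise. With noise we have established only the averaged statements (6) and (7).

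### References

[1] J.-M. Lasry and P.-L. Lions, *Mean field games*, Jpn. J. Math. **2**, 229 (2007).

[2] T. Bonnemain, T. Gobron and D. Ullmo, *Universal behavior in non stationary Mean Field Games*, arXiv:1907.05374.

[3] H. Lavenant and F. Santambrogio, *Optimal density evolution with congestion: $L^\infty$ bounds via flow interchange techniques and applications to variational Mean Field Games*, arXiv:1705.05658.

[4] A. Porretta, *Regularizing effects of the entropy functional in optimal transport and planning problems*, arXiv:2203.04856.

[5] P. Cardaliaguet, S. Munoz and A. Porretta, *Free boundary regularity and support propagation in mean field games and optimal transport*, arXiv:2308.00314.

[6] S. Munoz, *Self-similar intermediate asymptotics for first-order mean field games*, arXiv:2404.02623.

[7] P. Cardaliaguet, S. Munoz and A. Porretta, *Transporting a Dirac mass in a mean field planning problem*, arXiv:2506.16041.

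[8] S. Munoz, *Optimal regularity at the free boundary in one-dimensional first-order mean field games*, arXiv:2605.06871.

[9] B. A. Trubnikov and S. K. Zhdanov, *Unstable quasi-gaseous media*, Phys. Rep. **155**, 137 (1987).

[10] B. Meerson, E. Katzav and A. Vilenkin, *Large deviations of surface height in the Kardar–Parisi–Zhang equation*, Phys. Rev. Lett. **116**, 070601 (2016).

[11] T. Bonnemain, T. Gobron and D. Ullmo, *Schrödinger approach to Mean Field Games with negative coordination*, arXiv:2006.01221.

[12] H. Brezis, *Équations d'évolution du second ordre associées à des opérateurs monotones*, Israel J. Math. **12**, 51 (1972).

[13] D. Gomes and T. Seneci, *Displacement convexity for first-order mean-field games*, arXiv:1807.07090.

[14] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).

[15] P. Biane, *On the free convolution with a semi-circular distribution*, Indiana Univ. Math. J. **46**, 705 (1997).

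[16] R. J. McCann, *A convexity principle for interacting gases*, Adv. Math. **128**, 153 (1997).

[17] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. (Springer, 1983).

[18] R. Leipnik, *The lognormal distribution and strong non-uniqueness of the moment problem*, Theory Probab. Appl. **26**, 850 (1981).
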